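# Transitivity and Cycles in the Likelihood-Based Naive Credal Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood-based naive credal classifier rejects a class when another class is more probable in every naive Bayes model of relative likelihood at least $\alpha$. Its inference formula rests on a simplification: the instance to be classified enters the likelihood as if it belonged to one of the two classes being compared. Each pair of classes is thus judged by a different credal set, and we ask whether the verdicts are consistent. For complete discrete data, we prove that dominance is transitive on all data sets if and only if $\alpha\le 1/2$. It is acyclic, so that some class is returned, whenever $\alpha\le\alpha^*=0.926\ldots$ This constant is optimal if the model may contain one feature with known conditional chances. When all chances are learned, we only locate the critical level in $[\alpha^*,0.95)$; at $0.95$, an explicit data set makes the classifier reject every class. Finally, any given asymmetric relation is the dominance relation of some data set, for each $\alpha<1$ close enough to $1$.

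**Keywords.** Credal classification, likelihood-based learning, maximality, transitivity, cycles.

## 1 Introduction

A *credal classifier* answers with a set of classes when the data do not single one out. The usual rule is *maximality* [11]: a class is discarded if some rival is more probable under all the distributions of a credal set. Dominance is then a strict partial order, so at least one class survives. The *naive credal classifier* [12] is the best-known example.

The *likelihood-based naive credal classifier* (LNCC) of Antonucci, Cattaneo and Corani [1], which builds on [4], keeps the naive Bayes models whose relative likelihood reaches a threshold $\alpha$. To cope with zero counts, its likelihood includes the unlabelled instance. To obtain a closed formula, the label of that instance is restricted to the two classes under comparison. The credal set therefore changes from one comparison to the next, and the argument for a partial order no longer applies. The experiments in [1] involve only two classes and could not reveal this.

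Can the LNCC contradict itself, or even reject all the classes? We show that it can do both, and that the threshold controls when. The table gives our answers for the four levels tried in [1].

| $\alpha$ | always transitive | always returns a class |
|---|---|---|
| 0.35 | yes | yes |
| 0.55 and 0.75 | no | yes |
| 0.95 | no | no |

We know of no earlier study of this question. Likelihood-based classification was extended to Bayesian networks in [2]. Recent credal predictors based on relative likelihood [5, 6] use the training likelihood alone, which does not depend on the classes compared. Our results have classical analogues: the bounds on cycles of non-transitive dice [9, 10], and McGarvey's theorem that majority voting can produce any asymmetric relation [7]. Those works suggested the form of our statements, but the proofs do not use them.

Section 2 recalls the classifier, and Section 3 rewrites its dominance test. Section 4 contains the three theorems, Section 5 a data set with empty output, and Section 6 the conclusions. Proofs are deferred to the appendix.

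## 2 The Classifier

Let $\mathcal C$ be a finite set of classes, $\mathcal D$ a complete data set on $m$ discrete features, and $\tilde{\mathbf f}$ the instance to be classified. Write $n_c$ for the number of instances of class $c$, and $n_{cj}$ for the number of those whose $j$-th feature equals $\tilde f_j$. Any integers $0\le n_{cj}\le n_c$ can be obtained with binary features.

A naive Bayes quantification $\theta$ gives $(c,\tilde{\mathbf f})$ the probability
$$\pi_c(\theta)=w_c\,\theta_c\prod_{j=1}^m\theta_{\tilde f_j|c}.$$
In the *pure* LNCC of [1], $w_c=1$. We also allow fixed *weights* $w_c\in(0,1]$, which represent one further feature whose conditional chances are known.

Two classes, say $1$ and $2$, are compared through the likelihood
$$lik_{12}(\theta)=P_\theta(\mathcal D)\,[\pi_1(\theta)+\pi_2(\theta)].$$
Given $\alpha\in(0,1]$, class $1$ *dominates* class $2$, written $1\succ2$, if $\pi_1>\pi_2$ wherever $lik_{12}\ge\alpha\max lik_{12}$. The undominated classes are returned. By compactness, $1\succ2$ if and only if the *margin*
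$$M(1,2):=\ln\frac{\max_\theta lik_{12}(\theta)}{\max_{\theta:\,\pi_1\le\pi_2}lik_{12}(\theta)}$$
exceeds $\lambda:=\ln(1/\alpha)$. Dominance is asymmetric, and the relation grows with $\alpha$.

## 3 A Variational Form of the Dominance Test

For $s\in[0,1]$, with $0/0:=1$, define
$$p_c(s)=w_c(n_c+s)\prod_{j=1}^m\frac{n_{cj}+s}{n_c+s},\qquad \varphi_c(s)=\int_0^s\ln p_c,\qquad \mu_c=\varphi_c(1).$$
Up to a shift of the argument, $p_c$ is the function $p'$ of [1, Theorem 2]. The *curvature* of class $c$ is
$$k_c(s)=\frac{s\mu_c-\varphi_c(s)}{s(1-s)},$$
extended by $k_c(0)=\mu_c-\ln p_c(0)\in(0,\infty]$ and $k_c(1)=\ln p_c(1)-\mu_c$.

Throughout, $r=1-q$ and $H(q)=-q\ln q-r\ln r$. For the ordered pair $(1,2)$, put $\Delta=\mu_1-\mu_2$ and
$$G(q)=\varphi_1(q)+\varphi_2(r)-\mu_2=q\Delta-qr\,[k_1(q)+k_2(r)],$$
$$W=H+G,\qquad U=\max_{0\le q\le1/2}\Big[H(q)+\min_{0\le t\le q}G(t)\Big].$$
The function $G$ is convex, with $G'(q)=\ln[p_1(q)/p_2(r)]$.

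**Lemma 1.**

*(i) $M(1,2)\ge\max W-U\ge\max W-\max_{q\le1/2}W(q)$.*

*(ii) If $p_1(0)\le p_2(1)$, then $M(1,2)=\max W-U$ and $U\ge\ln(1+e^{G'(0)})$.*

*(iii) If $W$ has a maximiser in $[0,1/2]$, then $M(1,2)=0$.*

Since $W(1)=\Delta$, part (i) shows that, for fixed $\Delta>0$,
$$\liminf M(1,2)\ge\Delta\quad\text{as }\min_s k_1(s)\to\infty\text{ or }\min_s k_2(s)\to\infty.\tag{1}$$

Let $z_c$ be the order of the zero of $p_c$ at $0$. It is the number of zero counts $n_{cj}$ if $n_c\ge1$, and it is $1$ if $n_c=0$. Let $k^\circ(s)=-\ln s/(1-s)$, and let $k^*$ be the curvature of a class with one instance and two zero counts.

**Lemma 2.** *Each $k_c$ is positive and decreasing. Moreover:*

*(i) If $z_c=0$, then $(2+s)k_c(s)$ is nondecreasing.*

*(ii) If $z_c\ge1$, then $k_c^+:=k_c-k^\circ$ is nonnegative and nonincreasing. If $z_c=1$, then $(2+s)k_c^+(s)$ is nondecreasing.*

*(iii) If $z_c\ge2$, then $k_c\ge k^*\ge1+\ln2$.*

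## 4 Consistency of Pairwise Dominance

### 4.1 Transitivity

**Theorem 1.** *If $\alpha\le1/2$, dominance is transitive for all data sets and weights. For every $\alpha>1/2$, it fails to be transitive for the pure LNCC on some data set with three classes.*

Above $1/2$, therefore, the dominance relation need not be that of any single credal set. The positive half of the proof uses only that the likelihood factorises over the classes and that its maxima are attained.

### 4.2 Acyclicity

Let
$$\omega(q):=H(q)-qr\,k^*(q)=q\ln(4q)-(1-q)\ln(1-q)-(1+q)\ln(1+q),$$
$$\lambda^*:=\max_{0\le q\le1}\frac{\omega(q)}{1+2q},\qquad\alpha^*:=e^{-\lambda^*}=0.926\ldots$$
Give each class the *score* $S_c=\mu_c+\lambda^*\sigma_c$, where
$$\tau_c=\min\{1,k_c(0)/2\},\qquad\sigma_c=\begin{cases}2&\text{if }z_c\ge1\text{ and }k_c(1)\le7/3,\\ \tau_c&\text{otherwise.}\end{cases}$$

**Theorem 2.**

*(i) Let $\alpha\le\alpha^*$. For all data sets and weights, $1\succ2$ implies $S_1>S_2$. Hence dominance is acyclic, and every class of maximal score is returned.*

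*(ii) For every $\alpha>\alpha^*$, there are weights and a data set with three classes for which no class is returned.*

*(iii) For the pure LNCC, the same happens for every $\alpha\ge0.95$.*

The mechanism is as follows. Against a strongly curved class, comparisons follow $\mu$, by (1). But a class with two zero counts can dominate a nearly flat class of larger $\mu$. If this gain exceeds $2\lambda$, a strongly curved class fits between the two and closes a cycle.

### 4.3 Universality

Near $\alpha=1$, asymmetry is the only constraint left, even without zero counts.

**Theorem 3.** *Let $R$ be an asymmetric relation on $\mathcal C$. There is $\alpha_R<1$ such that, for each $\alpha\in(\alpha_R,1)$, $R$ is the dominance relation of the pure LNCC on some data set with binary features and all $n_{cj}>0$.*

### 4.4 Computational Complexity

With $g(n)=(n+1)\ln(n+1)-n\ln n-1$, we have
$$\mu_c=\ln w_c+\sum_jg(n_{cj})-(m-1)g(n_c).\tag{2}$$
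For $\alpha\le\alpha^*$, an undominated class is thus found in $O(m|\mathcal C|)$ operations, without any dominance test. For $\alpha\le1/2$, one can scan the classes by decreasing score and test each only against those already retained. This takes at most $|\mathcal C|$ tests per returned class.

## 5 A Data Set with Empty Output

Consider the pure LNCC with eight binary features and the following counts. The last column comes from (2).

| class | $n_c$ | $n_{c1},\dots,n_{c8}$ | $\mu_c$ |
|---|---|---|---|
| $A$ | 6350 | $0,0,6350,\dots,6350$ | $-10.75629$ |
| $B$ | 10200 | $850,\dots,850$ | $-10.64475$ |
| $Q$ | 1 | $0,\dots,0$ | $-10.70406$ |

Here $p_A(s)=s^2/(6350+s)$ and $p_Q(s)=s^8/(1+s)^7$. The curvatures satisfy
$$2k^\circ-0.0001\le k_A\le2k^\circ,\qquad 0\le k_B\le0.0044,\qquad k_Q\ge k^\circ+7\ln2.$$
We apply Lemma 1(i) to three pairs.

- **$(A,B)$.** Here $W(q)-(q\ln q-r\ln r+q\Delta)$ lies between $-0.0044\,qr$ and $0.0001\,qr$. Hence $W(0.8)>0.053$. On $[0,1/2]$ we have $q\ln q\le r\ln r$, so $W\le0$. Thus $M(A,B)>0.053$.
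- **$(B,Q)$.** Here $W(1)>0.059$ and $W(q)\le q(-\ln q+0.06-4.85r)$. The bracket is convex and is negative at $0.03$ and $1/2$. For $q\le0.03$, we get $W\le-q\ln q-4.6q\le e^{-5.6}<0.004$. Thus $M(B,Q)>0.055$.
- **$(Q,A)$.** Here $W(1)>0.052$, and $W(q)\le q(\Delta-7r\ln2)\le0$ on $[0,1/2]$. Thus $M(Q,A)>0.052$.

As $\ln(1/0.95)<0.0513$, we have $A\succ B\succ Q\succ A$ for all $\alpha\ge0.95$, and the classifier returns nothing.

## 6 Conclusions and Outlooks

The pairwise simplification preserves transitivity exactly up to $\alpha=1/2$. It guarantees a nonempty output up to $\alpha^*$, which covers the default level $0.75$ of [1]. Beyond $\alpha^*$, an implementation should check for cycles, or use a single likelihood that sums over all classes.

We have not determined the exact level at which cycles first appear in the pure LNCC; we have only shown that it lies in $[\alpha^*,0.95)$. The construction attaining $\alpha^*$ needs weights in order to set $\mu_c$ independently of the curvature. Closing this gap, and finding the corresponding level for tree-augmented models, are natural next steps.

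## Appendix

**Proof of Lemma 1.** We use the multinomial–Poisson transformation [3]. Introduce $\zeta>0$, put $\xi_c=\zeta\theta_c$, and multiply $lik_{12}$ by $\zeta^{|\mathcal D|+1}e^{-\zeta}$. Maximising over $\zeta$ multiplies both maxima in the margin by the same constant. Up to a constant, the new objective is
$$(x_1+x_2)\prod_c\Big[e^{-\xi_c}\xi_c^{n_c}\prod_{j,f_j}\theta_{f_j|c}^{\,n(c,f_j)}\Big],\qquad x_c=w_c\xi_c\prod_j\theta_{\tilde f_j|c},$$
where $n(c,f_j)$ are the joint counts. Let $\ell_c(x)$ be the maximum of the $c$-th bracket subject to $x_c=x$, normalised so that $\max\ell_c=1$. Then $M(1,2)=\ln(T/N)$, where
$$L_{12}(x,y)=\ell_1(x)\ell_2(y)(x+y),\qquad T=\max_{x,y\ge0}L_{12},\qquad N=\max_{0\le x\le y}L_{12}.\tag{3}$$
These maxima are positive, and are attained because of the factors $e^{-\xi_c}$.

The product of $x_c^s$ and the $c$-th bracket is maximised at $\xi_c=n_c+s$ and $\theta_{\tilde f_j|c}=(n_{cj}+s)/(n_c+s)$. The logarithm of this maximum has derivative $\ln p_c(s)$. Therefore
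$$\max_xx^s\ell_c(x)=e^{\varphi_c(s)},\quad\text{attained at }x=p_c(s).$$
We also use the variational identity behind the EM algorithm [8]: $x+y=\max_qe^{H(q)}x^qy^r$, attained at $q=x/(x+y)$. It gives $\ln T=\mu_2+\max W$.

If $x\le y$, the optimal $q$ is at most $1/2$, and $x^qy^r\le x^ty^{1-t}$ for $0\le t\le q$. Hence $\ln N\le\mu_2+U$, which proves (i).

Suppose that $G'(0)\le0$. Given $q\le1/2$, let $t$ minimise $G$ on $[0,q]$, and put $(x,y)=(p_1(t),p_2(1-t))$. Then $x\le y$, and either $t=q$ or $x=y$. In both cases $x^qy^r=x^ty^{1-t}$, so $\ln N\ge\mu_2+H(q)+G(t)$. Thus $\ln N=\mu_2+U$. Evaluating $L_{12}$ at $(p_1(0),p_2(1))$ completes (ii).

A maximiser $q\le1/2$ of $W$ has $G'(q)\le0$. So $G$ is nonincreasing on $[0,q]$ and $U\ge W(q)$. Now (ii) gives (iii). □

**Proof of Lemma 2.** Let $\nu(u)=\#\{j:n_{cj}\le u\}$ for $u<n_c$, let $\nu(u)=1$ for $u\ge n_c$, and put $V(u)=\int_0^u\nu$. Then
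$$\varphi_c''(s)=\int_0^\infty\frac{\nu(u)\,du}{(u+s)^2}=\int_0^\infty\frac{2V(u)\,du}{(u+s)^3}.$$
Since $k_c(s)$ is the second divided difference of $\varphi_c$ at $0,s,1$,
$$k_c(s)=\int_0^\infty\frac{V(u)\,du}{u(u+1)(u+s)}.$$
This is positive and decreasing in $s$, and linear and monotone in $\nu$.

The choice $\nu\equiv1$ gives $k^\circ$. The choice $\nu=1+\mathbf 1_{[0,1)}$ gives $k^*$, with $k^*(1)=1+\ln2$. In general $\nu=z_c$ on $[0,1)$, and $\nu\ge1$ everywhere when $z_c\ge1$. This proves everything except the two claims involving $2+s$.

For those, consider $\nu$ if $z_c=0$, and $\nu-1$ if $z_c=1$. This function is nonnegative, vanishes on $[0,1)$ and is constant on $[1,2)$. Let $V$ and $k$ now refer to it, and put $V_0(u)=\min\{(u-1)_+,1\}$. Then $(u-2)V(u)\ge(u-2)V(2)V_0(u)$. Also $u/(u+s)$ is nondecreasing in $u$, so
$$\frac{d}{ds}\big[(2+s)k(s)\big]=\int_0^\infty\frac{(u-2)V(u)\,du}{u(u+1)(u+s)^2}\ge\frac{4V(2)}{(2+s)^2}\int_0^\infty\frac{(u-2)V_0(u)\,du}{u^3(u+1)}.$$
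The last integral equals $3\ln(32/27)-1/2>0$. □

The following lemma turns idealised classes into data sets. A factor common to all the $p_c$ affects neither $G$ nor the margins.

**Lemma 3.** *For each class let $P_c(s)=C_cs^{z_c}e^{b_cs}\prod_i(1+s/a_{ci})$, a finite product with $C_c>0$, $b_c\ge0$, and integers $z_c\ge0$, $a_{ci}\ge1$. For every $\varepsilon>0$, there are $\rho>0$ and a data set with binary features and $z_c$ zero counts in class $c$ such that, with unit weights, $|\ln(\rho p_c/P_c)|<\varepsilon$ on $(0,1]$ for all $c$.*

**Proof.** Choose an integer $J$ such that $(1+s/J)^{\lfloor b_cJ\rfloor}$ is close to $e^{b_cs}$ for all $c$. Give every class $I$ instances, with $I$ large and even. Give class $c$ exactly $z_c$ counts equal to $0$, one count equal to each $a_{ci}$, and $\lfloor b_cJ\rfloor$ counts equal to $J$. Then $p_c$ is close in ratio to a constant multiple of $P_c$, and these constants differ by factors at most polynomial in $I$.

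A further count $n\in[I/2,I]$ multiplies $p_c$ by $(n/I)(1+O(1/I))$. Hence $O(\ln I)$ such counts equalise the constants, with relative error $O(\ln I/I)$. Finally, counts equal to $I$ leave $p_c$ unchanged and equalise the numbers of features. □

**Proof of Theorem 1.** Let $\alpha\le1/2$ and $1\succ2\succ3$. In the notation of (3), let $(h_1,l_2)$ maximise $L_{12}$ and let $(h_2,l_3)$ maximise $L_{23}$. Dominance gives $l_2<h_1$ and $l_3<h_2$. Let $(l_1,h_3)$ maximise $L_{13}$ subject to $l_1\le h_3$. We must show that $L_{13}(l_1,h_3)<\alpha\max L_{13}$.

*Case $h_3\le l_2$.* Then $l_1\le l_2<h_1$, so $L_{12}(l_1,l_2)<\alpha L_{12}(h_1,l_2)$. As $(l_1+y)/(h_1+y)$ increases with $y$, it follows that $L_{13}(l_1,h_3)<\alpha L_{13}(h_1,h_3)$.

*Case $l_1\ge h_2$.* Then $h_3\ge h_2>l_3$, so $L_{23}(h_2,h_3)<\alpha L_{23}(h_2,l_3)$. As $(x+h_3)/(x+l_3)$ decreases with $x$, it follows that $L_{13}(l_1,h_3)<\alpha L_{13}(l_1,l_3)$.

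*Case $l_2<h_3$ and $l_1<h_2$.* If $l_1>h_1$, the ratio $\ell_1(l_1)(l_1+y)/[\ell_1(h_1)(h_1+y)]$ decreases with $y$ and is at most $1$ at $y=l_2$. It is then at most $1$ at $y=h_3$, and we may replace $l_1$ by $h_1$. Symmetrically, if $h_3<l_3$, we may replace $h_3$ by $l_3$. Both replacements preserve the inequalities of this case.

Multiplying $L_{12}(h_1,l_2)\ge L_{12}(h_1,h_2)$ by $L_{23}(h_2,l_3)\ge L_{23}(l_2,l_3)$ gives $(h_1-l_3)(h_2-l_2)\ge0$. The two factors have positive sum, so both are nonnegative. Thus every $l_i$ is at most $h:=\min_jh_j$, and $h>0$.

Next multiply $L_{12}(l_1,h_2)<\alpha L_{12}(h_1,l_2)$ by $L_{23}(l_2,h_3)<\alpha L_{23}(h_2,l_3)$. This gives
$$\frac{L_{13}(l_1,h_3)}{L_{13}(h_1,l_3)}<\alpha^2\,\frac{l_1+h_3}{l_1+h_2}\cdot\frac{l_2+h_1}{l_2+h_3}\cdot\frac{l_3+h_2}{l_3+h_1}.$$
Each fraction is monotone in its $l_i\in[0,h]$, so their product is largest at some point of $\{0,h\}^3$. There it equals $1$, or $(1+h/h_i)/(1+h/h_j)\le2$ for some $i,j$. Since $2\alpha^2\le\alpha$, transitivity follows.

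Conversely, let $\lambda<\ln2$. Consider the idealised classes
$$P_1=e^{\Delta-1+\kappa(2s-1)},\qquad P_2=e^{\Delta/2-1+\kappa'(2s-1)},\qquad P_3=s,$$
with $\Delta>2\lambda$. Successive values of $\mu$ differ by $\Delta/2$, and $k_2\equiv\kappa'$. By the argument for (1), the lower bounds of Lemma 1(i) for $(1,2)$ and $(2,3)$ exceed $\lambda$ once $\kappa'$ is large. For the pair $(1,3)$,
$$G=q\Delta+r\ln r-\kappa qr,\qquad W=q\Delta-q\ln q-\kappa qr.$$
We choose $\Delta$ and $\kappa$ according to $\lambda$.

- If $\lambda<0.15$, take $\Delta=0.3$ and $\kappa=0$. The only maximiser of $W$ is $e^{-0.7}<1/2$.
- If $0.15\le\lambda<0.35$, take $\Delta=0.7$ and $\kappa=0$. Then $\max W-U\le\max W-\ln2-\min G=2e^{-0.3}-0.7-\ln2<0.09$.
- Otherwise take $\max\{1,2\lambda\}<\Delta<\lambda+\ln2$ and $\kappa=\Delta-1$. Then $G'(0)=0$, so $U=\ln2$. Also $W\le q\Delta+r\le\Delta$, so $\max W-U<\lambda$. Increase $\kappa$ slightly, keeping this inequality.

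In each case $P_1(0)<P_3(1)$. All these strict conditions survive the approximation in Lemma 3. Lemma 1 then gives $1\succ2\succ3$ and $1\not\succ3$. □

**Proof of Theorem 2.** Part (iii) was proved in Section 5. By monotonicity in $\alpha$, it suffices to prove (i) for $\lambda=\lambda^*$.

*Preliminary bounds.* Since $\omega''=(1-2q-q^2)/[q(1-q^2)]$, the function $\omega$ is convex up to $\sqrt2-1$ and concave afterwards. Its tangent at $3/4$ has intercept $0.07667\ldots$ and slope $0.15270\ldots$ As $\omega(0)=0$, this tangent majorises $\omega$ on $[0,1]$. Together with $\omega(3/4)=0.19120\ldots$, this gives
$$0.0764<\lambda<0.0767.$$

With $x=q-r$, we have $x^2=1-4qr$ and
$$H=\ln2-\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}.$$
So $H$ is a strictly concave function of $qr$, with slope $\ln(q/r)/(q-r)$. Its tangent at $q=10/11$ gives
$$H\le0.073+2.82\,qr<\lambda+2.82\,qr.\tag{4}$$
For $q\ge1/2$, the first two terms of the series give
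$$H-\tfrac73qr\le0.11+\tfrac1{12}(x^2-x^4)\le0.11+0.033x\le\lambda(1+q).\tag{5}$$
Finally, Lemma 2 gives $k_c(1)\ge\tau_c$ and, for $r\le1/2$,
$$k_c(r)\ge\tfrac43\tau_c\ \text{ always},\qquad k_c(r)\ge1.6\,\tau_c\ \text{ if }z_c=0.\tag{6}$$

*Setting up a contradiction.* Suppose that $M(1,2)>\lambda$ and $\Delta\le\lambda(\sigma_2-\sigma_1)$. Then $\Delta\le2\lambda\tau_2\le k_2(1)$. Hence $G'(0)=\Delta-k_1(0)-k_2(1)\le0$, and Lemma 1(ii) applies.

Fix a maximiser $q$ of $W$. By Lemma 1(iii), $q>1/2$. Using the arguments $0$, $1/2$ and $r$ in the maximum defining $U$, we obtain
$$W(q)>\lambda,\tag{7}$$
$$W(q)-G(t)>\lambda+\ln2\quad\text{for some }t\in[0,1/2],\tag{8}$$
$$G(q)-G(t)>\lambda\quad\text{for some }t\in[0,r].\tag{9}$$
If $\Delta\le\lambda$, then (7) forces $q<1$. When $q<1$, write $a=k_1(q)$ and $b=k_2(r)$. Then (4) and (7) give
$$r(a+b)-\Delta<2.82\,r.\tag{10}$$

*Case 1: $z_1,z_2\ge1$.* Here $\Delta\le\lambda$. Since $qr[k^\circ(q)+k^\circ(r)]=H(q)$, we get $W(q)\le q\Delta\le\lambda$, contrary to (7).

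*Case 2: $z_1=0$ and $\sigma_2=2$.* For $0<s\le1/2$,
$$W(1-s)-\Delta=\frac{s(1-s)}{3-s}\,\psi(s),$$
$$\psi(s)=(3-s)\Big[\frac{-\ln(1-s)}s-\frac\Delta{1-s}-k_1(1-s)-k_2^+(s)\Big].$$
By Lemma 2, the last two terms contribute nondecreasing functions to $\psi$. The first two contribute the derivative
$$\sum_{i\ge0}\Big(\frac{3(i+1)}{i+2}-1\Big)s^i-\frac{2\Delta}{(1-s)^2}\ge\frac12+\frac s{1-s}-\frac{4\lambda}{(1-s)^2}\ge\frac{3/8-4\lambda}{(1-s)^2}>0.$$
So both $\psi$ and its prefactor are strictly increasing. If $r>0$, then $W(q)\ge W(1)=\Delta$ gives $\psi(r)\ge0$, and hence $W(1/2)>W(q)$, which is impossible. Thus $\max W=\Delta$.

Lemma 1(ii) now gives $\Delta-\ln(1+e^{G'(0)})>\lambda$, that is, $e^{-k_1(0)-k_2(1)}<e^{-\lambda}-e^{-\Delta}$. Since $k_2(1)\le7/3$ and $\Delta\le\lambda(2-\tau_1)$,
$$e^{-k_1(0)-7/3}<\lambda e^{-\lambda}(1-\tau_1)\le\tfrac12\lambda e^{1-\lambda-k_1(0)}.$$
This is false, because $e^{-7/3}>0.0969$ and $\frac12\lambda e^{1-\lambda}<0.0966$.

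*Case 3: $z_1=0$ and $\sigma_2=\tau_2$.* Take $t$ from (9). Since $t(1-t)\le qr$ and $k_2(1-t)\le b$,
$$\lambda<(q-t)\Delta+t(1-t)[k_1(t)-a].\tag{11}$$
Put $e(t)=t(1-t)(1-2t)$, which is at most $\sqrt3/18$.

If $k_1(0)\le2$, Lemma 2(i) and $q\le1-t$ give
$$k_1(t)-a\le k_1(t)\frac{q-t}{2+q}\le2\tau_1\frac{1-2t}{3-t}.$$
Now $2e(t)/(3-t)<0.075<\lambda$: use $e\le\sqrt3/18$ for $t\le0.4$, and $e\le0.05$ otherwise. As $\Delta\le\lambda(1-\tau_1)$, the right-hand side of (11) is at most $\lambda$, a contradiction.

If $k_1(0)>2$, put $\eta=1-\tau_2$, so that $\Delta\le-\lambda\eta$. By (6) and (10),
$$a<2.82-\tfrac43(1-\eta)-2\lambda\eta\le1.49(1-\eta)+2.67\eta.$$
Lemma 2(i) gives $k_1(t)-a\le a(q-t)/(2+t)$. Insert this in (11), and enlarge the common factor $q-t$ to $1-2t$:
$$\lambda<(1-\eta)\frac{1.49\,e(t)}{2+t}+\eta\Big[\frac{2.67\,e(t)}{2+t}-\lambda(1-2t)\Big].$$
The first fraction is below $0.072$. Since $t(1-2t)/(2+t)\le9-4\sqrt5<2\lambda/2.67$, the bracket is at most $2\lambda(1-t)-\lambda(1-2t)=\lambda$. This is again a contradiction.

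*Case 4: $z_1\ge1$ and $z_2=0$, with $\sigma_1=1$ or $z_1\ge2$.* Put $\gamma=-\Delta\ge\lambda(\sigma_1-\tau_2)$. By (6),
$$\gamma+rb\ge\lambda(\sigma_1-1)+\min\{\lambda,1.6r\}.$$
In this case $a\ge1+\ln2$, so (10) excludes $1.6r\le\lambda$. Therefore $\gamma+rb\ge\lambda\sigma_1$, and (7) gives
$$H(q)-qra>\lambda(1+\sigma_1q).$$
If $\sigma_1=1$, then $a>7/3$, contrary to (5). Otherwise $\sigma_1=2$ and $a\ge k^*(q)$, contrary to the definition of $\lambda^*$.

*Case 5: $z_1=1$, $\sigma_1=2$ and $z_2=0$.* By (6),
$$\gamma=-\Delta\ge\max\{0,\,0.15-b/20\}.$$
If $r\le0.05$, this implies $\gamma+rb\ge3r$, contrary to (10). Hence $v:=q(r-0.05)>0$.

Take $t$ from (8), and put $a^+=k_1^+(q)$. As $t<q$, inequalities (7) and (8) remain true when $\gamma$ is lowered to $0.15-b/20$ in the formulae for $G$ and $W$. After this change,
$$0<\epsilon:=W(q)-\lambda=-r\ln r-\lambda-0.15q-qra^+-vb.$$
Lemma 2 and $t(1-t)/(2+t)\le5-2\sqrt6$ give
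$$\begin{aligned}-G(t)&\le-t\ln t+0.15t+(5-2\sqrt6)(3-r)a^++t(0.95-t)b\\&\le e^{-0.85}+(5-2\sqrt6)(3-r)a^++0.23\,b.\end{aligned}$$
Let $K=0.23/v$, which exceeds $1$. We have $Kqr\ge(5-2\sqrt6)(3-r)$, because
$$(5-2\sqrt6)(3-r)(1-0.05/r)\le(5-2\sqrt6)(3.05-2\sqrt{0.15})<0.23.$$
Consequently, by (8),
$$\ln2<K\epsilon-G(t)\le e^{-0.85}+K(-r\ln r-\lambda-0.15q).$$
Since $(\ln2-e^{-0.85})/0.23>1.15$, it follows that
$$\chi(r):=\lambda+0.0925+1.0575r-1.15r^2+r\ln r<0.$$
However, $\chi$ is convex on $(0,1/2.3]$, with $\chi(0.2)>0.012$ and $|\chi'(0.2)|<0.012$, so it is positive there. It is concave on $[1/2.3,1/2]$, and $\chi(1/2)>0.06$. Thus $\chi>0$ on $(0,1/2]$. This last contradiction proves (i).

*Part (ii).* Use $m\ge2$ features. Let class $A$ have one instance and exactly two zero counts, and let class $Q$ have one instance and $m$ zero counts. Let class $B$ consist of $I$ copies of $\tilde{\mathbf f}$. Choose the weights so that $\mu_Q=\mu_A+\lambda^*$ and $\mu_B=\mu_A+2\lambda^*$.

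As $m,I\to\infty$, we have $k_Q\ge1+(m-1)\ln2\to\infty$ and $k_B\to0$ uniformly. By (1), both $M(B,Q)$ and $M(Q,A)$ have lower limit at least $\lambda^*$.

For the pair $(A,B)$, in the limit $W=\omega-2\lambda^*q$, whose maximum is $\lambda^*$. Moreover $G(0.4)<-0.71<-\ln2$. So the arguments $q\ge0.4$ contribute negative values to $U$, and $W(0.4)<0$. Convexity of $W$ on $[0,0.4]$ then gives $U=0$. By Lemma 1(i), $\liminf M(A,B)\ge\lambda^*$. For any $\alpha>\alpha^*$, we therefore eventually have $A\succ B\succ Q\succ A$. □

**Proof of Theorem 3.** Number the classes $1,\dots,|\mathcal C|$ and start from $P_c(s)=e^{c(2s-1)}$. For a pair $c\ne c'$, this gives $W=H-(c+c')qr$. As a function of $qr$, the entropy has slope decreasing strictly from $\infty$ to $2$. So $W$ has exactly two maximisers, $q_{cc'}\in(1/2,1)$ and $1-q_{cc'}$. For fixed $c$, the numbers $q_{cc'}$ are distinct. By interpolating an antiderivative, choose polynomials $u_c$ such that
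$$\int_{1-q_{cc'}}^{q_{cc'}}u_c=\begin{cases}2&\text{if }c\,R\,c',\\0&\text{otherwise.}\end{cases}$$

We now realise the perturbations $\lambda u_c$ as $\lambda\to0$. For $i\ge1$, uniformly on $[0,1]$,
$$\sum_{j=1}^i(-1)^j\binom ij\ln\Big(1+\frac{js}J\Big)=-(i-1)!\Big(\frac sJ\Big)^i+O(J^{-i-1}).$$
Given $\beta\neq0$, let $J$ be a multiple of $i!$ asymptotic to $[(i-1)!/(\lambda|\beta|)]^{1/i}$. The sum then equals $\pm\lambda\beta s^i+o(\lambda)$. Hence, up to a constant and $o(\lambda)$, each $\lambda u_c$ is an integer combination of functions $\ln(1+s/a)$ with integers $a\to\infty$. The number of terms and the coefficients do not depend on $\lambda$.

Let $h_\lambda$ be the sum of all these terms over all classes, with the coefficients replaced by their absolute values. Then $h_\lambda\to0$ uniformly, and adding $h_\lambda$ to any of the combinations makes its coefficients nonnegative. Lemma 3 therefore provides data sets without zero counts such that, uniformly in $s$,
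$$\ln(\rho p_c(s))=c(2s-1)+h_\lambda(s)+\lambda u_c(s)+o(\lambda).$$

For the pair $(c,c')$, the first two terms contribute symmetrically to $W$. Thus
$$W(q)-W(1-q)=\lambda\int_{1-q}^q(u_c-u_{c'})+o(\lambda).$$
Let $W^+$ and $W^-$ be the maxima of $W$ on $[1/2,1]$ and $[0,1/2]$. Their maximisers converge to $q_{cc'}$ and $1-q_{cc'}$. Comparing each with its reflection gives
$$W^+-W^-=2\lambda\,(\mathbf 1_{cRc'}-\mathbf 1_{c'Rc})+o(\lambda).$$
For small $\lambda$, the maximiser on $[0,1/2]$ is interior, so $G'<0$ there. Hence $U=W^-$ and Lemma 1(ii) applies. By the asymmetry of $R$,
$$M(c,c')=(W^+-W^-)_+=2\lambda\,\mathbf 1_{cRc'}+o(\lambda).$$
For all sufficiently small $\lambda>0$, this exceeds $\lambda$ exactly when $c\,R\,c'$. □
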